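# Double sampling when the follow-up is itself informative: a square-root law for bounded outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling corrects for informatively missing outcomes by pursuing a subsample of nonrespondents, but it requires the success of that pursuit to be ignorable. We drop this requirement. Each patient yields the true outcome after an unknown effort, which may depend arbitrarily on the outcome, and total effort is limited to $B$. We consider weighted means of bounded outcomes, including average treatment effects with known propensity scores, and contact channels that do not interfere with one another. For every distribution of response behavior, we determine the minimax error over all sequential designs. Apart from the sampling error of the cohort, it equals, up to universal constants, the weighted mean of $\min(1,\sqrt{T/B})$, where $T$ is the effort needed under the best single contact protocol. With at least $B$ patients, the rate $B^{-1/2}$ is therefore attainable exactly when some protocol has a finite weighted half moment of effort. Given a protocol, a design without tuning parameters attains the corresponding bound and has valid finite-sample confidence intervals. When the half moment is finite and the cohort is much larger than $B$, no design asymptotically improves on the best such procedure by more than a factor of two in worst-case mean squared error, and this factor is sharp. In contrast, for Pareto effort with index below one, every fixed number of subsampling phases loses a power of $B$.

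**Key words:** Causal inference; Double sampling; Minimax theory; Missing not at random; Study design.

## 1. Introduction

When outcomes are missing not at random, the recorded data do not identify their distribution. Analysts may restrict the missingness mechanism, vary a sensitivity parameter, or report bounds (Manski, 1990). They may also collect more data. Hansen and Hurwitz (1946) proposed pursuing a random subsample of nonrespondents. Levis et al. (2022) developed this idea for causal inference from electronic health records (EHR), with identification results and efficient, multiply robust estimators.

Their theory requires that obtaining an outcome at follow-up be independent of its value, given covariates. This is doubtful when patients must be traced and persuaded to answer. Levis et al. leave open both how to proceed in that case and how to allocate follow-up resources. Existing responses to the first question model the callback process (Alho, 1990; Miao et al., 2021) or bound the contribution of the patients who remain missing (Coppock et al., 2017). Efficiency theory for the second usually assumes that a selected outcome is obtained at a known cost (Armstrong, 2022; Kluger and Bates, 2026). Tao (2026) allows channels with unknown response probabilities, but with a common outcome mean.

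Several ingredients of a joint solution are known. Repeated subsampling of nonrespondents goes back to El-Badry (1956); see also Elliott et al. (2000). Rhee and Glynn (2015) optimize random truncation for unbiased simulation. The closest work concerns the purchase of data whose price is correlated with its value (Roth and Schoenebeck, 2012; Chen et al., 2018). In particular, Abernethy et al. (2015) use random prices with an inverse square-root tail and obtain bounds involving average square roots of costs. In these purchasing models a declined offer is free. In a follow-up study, failed attempts consume the budget, the required effort may have infinite mean, and the investigator must also decide how to approach each patient.

We determine the minimax error of such a study for bounded outcomes and non-interfering contact channels, with no ignorability assumption at any stage. The main result, Theorem 2, reduces the design of the whole study to a search problem for one patient, with a truncated square root of effort as the cost. Its lower bound converts an arbitrary sequential design into a single-patient protocol by restarting it, a device familiar from randomized algorithms (Luby et al., 1993). Its upper bound extends priority sampling (Ohlsson, 1998; Duffield et al., 2007; Ting, 2022) to costs that are discovered only by paying them. We then bound the asymptotic constant, show how to choose or learn the protocol, and quantify the loss from using few phases. Proofs omitted from the text appear in Appendices A and B.

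## 2. A hypothetical follow-up study

### 2.1 Context and notation

Consider an EHR-based comparison of two surgical procedures. For each of $n$ patients we observe $X=(L,A)$, consisting of confounders and treatment, and an indicator $R$ of whether the outcome $Y$ was recorded. The outcome is bounded, and we scale it to lie in $[-1,1]$. The target is
$$\theta=\mathbb E[w(X)Y],$$
where $w$ is known and $\mathbb E w^2<\infty$.

Write $\pi_a(L)=P(A=a\mid L)$. Under the usual causal assumptions, $w=A/\pi_1(L)-(1-A)/\pi_0(L)$ gives the average treatment effect. Estimated weights are treated in Section 5. With complete data one could report $\bar\theta=n^{-1}\sum_i w_iY_i$.

### 2.2 Follow-up strategy #1

Double sampling selects some patients with $R=0$ and applies a fixed procedure to each, such as five telephone calls. If patients with poor outcomes tend to need more than five, the outcomes obtained are again unrepresentative. Allowing more calls reduces the bias, but fewer patients can then be selected.

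### 2.3 The potential for informative follow-up

To describe the alternatives, let there be countably many *channels* $c$, such as telephone calls, registry searches and home visits. Each nonrespondent has a threshold $H_c\in(0,\infty]$ and a record process $\xi_c(\cdot)$ for each channel. After cumulative effort $t$ on channel $c$, the investigator has seen $\xi_c$ on $[0,t]$, and has obtained $Y$ if $t\ge H_c$. The records hold feedback such as disconnected numbers.

**Assumption 1 (Accurate ascertainment).** Follow-up does not change $Y$, and an obtained outcome is free of error.

**Assumption 2 (No carry-over).** Thresholds and records are unaffected by effort spent on other channels or other patients.

A fixed escalation of contact methods can be treated as one channel, so carry-over within it is unrestricted.

Call $V=(X,R,(H_c,\xi_c)_c)$ the patient's *type*, and let $Q$ be its law. The pairs $(V_i,Y_i)$ are independent and identically distributed. The model $\mathcal P(Q)$ allows every conditional law of $Y$ given $V$ on $[-1,1]$.

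A *design* is a measurable, possibly randomized rule that distributes effort over patients and channels, in steps or continuously, and ends at a finite time. It may use the EHR and all records and outcomes obtained so far. It has *budget* $B$ if its expected total effort is at most $B$ throughout $\mathcal P(Q)$. Define
$$\mathfrak M(n,B)=\inf_{\text{design},\,\tilde\theta}\ \sup_{P\in\mathcal P(Q)}\mathbb E_P|\tilde\theta-\theta(P)|,$$
where the design has budget $B$, and both design and estimator may depend on $Q$.

A *protocol* $\sigma$ is a rule of the same kind for a single patient, except that it need not end. Let $T_\sigma$ be the effort it has spent when the outcome is obtained, with $T_\sigma=0$ if $R=1$ and $T_\sigma=\infty$ if it never succeeds. Running $\sigma$ up to effort $t$ is charged $T_\sigma\wedge t$. Set
$$\mathcal R_\sigma(B)=\mathbb E\Big[|w|\min\big(1,\sqrt{T_\sigma/B}\big)\Big],\qquad \mathcal R(B)=\inf_\sigma\mathcal R_\sigma(B).$$

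By Assumption 2, protocols can be run one after another on the same patient. Records already seen are reused, so no protocol costs more than it would have alone. We use the convention $0\cdot\infty=0$.

## 3. Follow-up when ignorability is in doubt

### 3.1 Follow-up strategy #2

Fix a protocol, and let $T_i$ be the unknown effort that patient $i$ requires. Patients with $w_i=0$ are ignored. The *random-speed design* has three steps.

1. Draw independent uniform variables $U_1,\dots,U_n$ on $(0,1)$.
2. Increase a clock $\lambda$ from zero, so that each open case has received effort $(\lambda w_i/U_i)^2$. Close a case when its outcome is obtained or its effort reaches $B/4$.
3. Stop when total effort reaches $B$, and call the clock value $\Lambda$. If every case closes, stop and set $\Lambda=\infty$.

Let $I_i$ indicate that case $i$ is closed, with $I_i=1$ when $R_i=1$. Put
$$\tau_i=T_i\wedge(B/4),\qquad p_i(\lambda)=\min(1,\lambda|w_i|/\sqrt{\tau_i}),$$
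with $p_i=1$ if $\tau_i=0$. These quantities are known for closed cases. Define
$$\hat\theta=\frac1n\sum_i\frac{I_i\,w_iY_i\,1(T_i\le B/4)}{p_i(\Lambda)},\qquad \hat\beta=\frac1n\sum_i\frac{I_i\,|w_i|\,1(T_i>B/4)}{p_i(\Lambda)}.$$

**Theorem 1.** *Fix any weights $w_i$, efforts $T_i\in[0,\infty]$ and outcomes $Y_i\in[-1,1]$, and let*
$$r_n=\frac1n\sum_i|w_i|\min\big(1,\sqrt{T_i/B}\big).$$
*The random-speed design never spends more than $B$. With respect to its randomization:*

*(i) $\mathbb E(\hat\theta-\bar\theta)^2\le 11r_n^2$.*

*(ii) For $\alpha\in(0,1)$, the interval*
$$\hat\theta\pm\Big(\hat\beta+\frac{16\sqrt B}{\alpha n\Lambda}\Big)$$
*covers $\bar\theta$ with probability at least $1-\alpha$, and its expected half-width is at most $114r_n/\alpha$.*

Neither the design nor the interval uses the distribution of effort. If many patients are hard to reach, the interval widens accordingly. Adding $\{\mathbb Ew^2/(n\alpha)\}^{1/2}$ to its half-width gives coverage at least $1-2\alpha$ for $\theta$. The numerical constants are conservative.

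### 3.2 Optimality among all designs

A general design can use different channels for different patients, return to abandoned cases, and react to the outcomes collected. The main result shows that this freedom improves on the best single protocol by at most a constant factor.

**Theorem 2 (Square-root law).** *Under Assumptions 1 and 2, for every $Q$, $n$ and $B>0$,*
$$\frac16\max\Big\{\frac{\mathbb E|w|}{\sqrt n},\ \mathcal R(B)\Big\}\ \le\ \mathfrak M(n,B)\ \le\ \Big(\frac{\mathbb Ew^2}{n}\Big)^{1/2}+4\,\mathcal R(B).$$
*Moreover, under any design with budget $B$, an interval with coverage at least $3/4$ throughout $\mathcal P(Q)$ has expected length at least $\mathcal R(B)/10$ when $Y$ is a fair sign independent of $V$.*

The constants do not depend on the number of channels, the dimension of $X$ or the tail of the effort distribution. The length bound holds at a distribution under which outcomes are missing completely at random. Protection against informative follow-up must therefore be paid for even when follow-up happens to be ignorable.

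The law can also be stated through response rates. Let
$$s(t)=\inf_\sigma\mathbb E[|w|\,1(T_\sigma>t)]$$
be the least weighted nonresponse achievable with effort $t$ per patient.

**Corollary 1.** *Under Assumptions 1 and 2,*
$$\int_0^1s(Bu^2)\,du\ \le\ \mathcal R(B)\ \le\ 2\int_0^1s(Bu^2)\,du.$$
*If $n\ge B$, then $\mathfrak M(n,B)=O(B^{-1/2})$ as $B\to\infty$ if and only if some protocol satisfies $\mathbb E[|w|\sqrt{T_\sigma}]<\infty$.*

*Proof.* The first inequality follows from $\mathcal R_\sigma(B)=\int_0^1\mathbb E[|w|1(T_\sigma>Bu^2)]\,du$.

Fix $\delta>0$. For each $j\ge0$, choose a protocol whose weighted nonresponse at effort $2^j\delta$ is at most $s(2^j\delta)+2^{-j}\delta$. Let $\sigma$ run these in order, each up to that effort. For $2^{j+1}\delta\le t<2^{j+2}\delta$,
$$\mathbb E[|w|1(T_\sigma>t)]\le s(t/4)+2^{-j}\delta. \tag{1}$$
Integrating and letting $\delta\downarrow0$ gives the second inequality.

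If $\mathfrak M=O(B^{-1/2})$, Theorem 2 and the first inequality give $\int_0^\infty s(x^2)\,dx<\infty$. Then (1) shows that
$$\mathbb E[|w|\sqrt{T_\sigma}]=\int_0^\infty\mathbb E[|w|1(T_\sigma>x^2)]\,dx<\infty.$$
The converse follows from Theorem 2. ∎

When the half moment is finite, the constants can be sharpened. Write $\mathcal E_\sigma=\mathbb E[|w|\sqrt{T_\sigma}]$ and $\mathcal E=\inf_\sigma\mathcal E_\sigma$. Let $\mathfrak M_2$ be the analogue of $\mathfrak M$ for squared error.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\mathcal E<\infty$. For fixed $Q$, as $B\to\infty$ and $n/B\to\infty$,*
$$\mathcal E^2\le\liminf B\,\mathfrak M_2(n,B)\le\limsup B\,\mathfrak M_2(n,B)\le2\mathcal E^2.$$
*If $\mathcal E_\sigma<\infty$, the random-speed design with protocol $\sigma$ has worst-case mean squared error at most $\{2\mathcal E_\sigma^2+o(1)\}/B$. Neither of the constants 1 and 2 can be improved uniformly in $Q$.*

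### 3.3 The proposed design in practice

Three consequences deserve comment. First, with one channel there is no protocol to choose, so strategy #2 attains the upper bounds of Theorems 2 and 3 without knowledge of $Q$. Adding each patient's threshold to $X$ leaves $\mathcal R$ and $\mathcal E$ unchanged. In the setting of Theorem 3, even perfect advance knowledge of who is hard to reach can therefore save at most half the budget.

Second, infinite mean effort arises in simple models. If calls succeed independently with a patient-specific probability drawn from a $\mathrm{Beta}(\kappa,1)$ distribution, then $P(T>t)\asymp t^{-\kappa}$. The mean number of calls is infinite for $\kappa\le1$, while the half moment is finite for $\kappa>1/2$.

Third, a definite refusal, or an ethical limit on contact, can close a case. Let $T_i$ then denote the effort to closure, omit the case from $\hat\theta$, and count it in $\hat\beta$. The proof of Theorem 1(ii) is unchanged. The bound on expected half-width increases by $n^{-1}\sum|w_i|$ over such patients, which is the half-width of their Manski bounds.

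### 3.4 Follow-up strategy #3

With several channels, a protocol must be chosen. Suppose there are finitely many, each a single attempt with known positive cost and no feedback beyond success or failure. Responses to different attempts may be arbitrarily dependent. The *greedy protocol* always makes the attempt with the largest success probability per unit cost, given $X$, $R=0$ and the failures so far.

**Proposition 1.** *In this setting, $\mathcal R_{\mathrm{greedy}}(B)\le4\mathcal R(B)$ for every $Q$ and $B$.*

The proof adapts the histogram argument of Feige et al. (2004) for min-sum set cover to truncated costs. Thus attempts may be ordered purely to raise the response rate. Random speeds then make the study minimax up to a constant, however selective the early attempts are.

### 3.5 Follow-up strategy #4

The greedy protocol requires response probabilities. Suppose instead that $m\ge2$ candidate protocols are available and nothing is known about their performance. Let
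$$r=\lceil8\log m\rceil,\qquad \Gamma=rm(1+\log_2B),\qquad J=\lfloor\log_2(B/\Gamma)\rfloor.$$
Start from the empty protocol and use an independent pilot sample of nonrespondents. For $j=0,\dots,J$:

1. Apply the current protocol to new pilot patients until $rm$ of them remain unresolved.
2. Assign $r$ of these to each candidate, and run it up to effort $2^j$.
3. Append to the current protocol the candidate with the most successes, truncated at effort $2^j$.

Interrupt the pilot if it has spent $B/2$. Then apply strategy #2 to the cohort, using the last completed protocol and budget $B/2$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $|w|\le1$, $B\ge2$, every candidate needs effort at least 1 for a nonrespondent, and at least $B$ pilot patients are available. Then, for a universal constant $C$,*
$$\mathbb E|\hat\theta-\theta|\le n^{-1/2}+C\min_{\sigma}\mathbb E\min\Big\{1,\ \sqrt{T_\sigma/B}+\Gamma T_\sigma/B\Big\},$$
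*where the outer minimum is over the candidates.*

Running all candidates in parallel would multiply the square-root term by $\sqrt m$. Here $m$ enters only the linear term. If some candidate has $\mathbb ET_\sigma^p<\infty$ for a $p\in(1/2,1]$, that term contributes $O\{(\Gamma/B)^p\}$. This is $o(B^{-1/2})$ even when $m$ grows as a sufficiently small power of $B$.

## 4. Comparison with a fixed number of phases

Take $w\equiv1$, $R\equiv0$ and $n\ge B\ge1$, with one channel and no covariates or feedback. Let $P(T>t)=t^{-\kappa}$ for $t\ge1$, where $0<\kappa<1$.

A *$k$-phase design* has prespecified levels $0=t_0<t_1<\dots<t_k<\infty$. A patient taken beyond $t_{j-1}$ is pursued until success or until $t_j$, and nobody is taken beyond $t_k$. The levels may depend on $B$ and $\kappa$, and admission to each phase may be fully adaptive. Strategy #1 has $k=1$. Put
$$\rho=\frac{\kappa}{1-\kappa},\qquad A_k=\rho+\rho^2+\dots+\rho^k.$$

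**Theorem 5.** *In this setting, every $k$-phase design with budget $B$, with any estimator, has worst-case mean absolute error at least*
$$\tfrac16B^{-A_k/(1+2A_k)}.$$
*For fixed $k$ and $\kappa$, this rate is attained. If $\kappa>1/2$, then $\log\log B/\log\rho+O(1)$ phases are necessary and sufficient for error $O(B^{-1/2})$.*

Table 1 compares these rates with Theorem 2. For every fixed $k$, the exponent $A_k/(1+2A_k)$ is strictly below $\min(\kappa,1/2)$.

**Table 1.** Best worst-case error under Pareto effort.

| Design | Rate | Exponent at $\kappa=0.6$ |
|---|---|---|
| Double sampling | $B^{-\kappa/(1+\kappa)}$ | 0.375 |
| Two follow-up phases | $B^{-A_2/(1+2A_2)}$ | 0.441 |
| Three follow-up phases | $B^{-A_3/(1+2A_3)}$ | 0.467 |
| Random speeds | $B^{-\min(\kappa,1/2)}$, times $\log B$ if $\kappa=1/2$ | 0.500 |

## 5. Estimated weights and arbitrary coarsening

Theorem 1 holds for a fixed cohort, so it also applies to one-step estimators. Let $\mu_a(L)=\mathbb E[Y\mid L,A=a]$, and suppose $\hat\mu_a\in[-1,1]$ and $\hat\pi_a\ge\epsilon>0$ are fitted on a separate sample. Run strategy #2 with weight $2\cdot1(A=a)/\hat\pi_a$ and outcome $(Y-\hat\mu_a)/2$, and add $n^{-1}\sum_i\hat\mu_a(L_i)$.

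The result differs from the complete-data augmented inverse-probability weighted estimator by $\hat\theta-\bar\theta$. That estimator has conditional bias $\mathbb E[(1-\pi_a/\hat\pi_a)(\hat\mu_a-\mu_a)]$. The error for $\mathbb E[\mu_a(L)]$ is consequently
$$O_P\Big(n^{-1/2}+\|\hat\pi_a-\pi_a\|_2\|\hat\mu_a-\mu_a\|_2+\mathbb E\min\big(1,\sqrt{T_\sigma/B}\big)\Big).$$
No model is fitted for either stage of response.

More generally, suppose the initial data are an arbitrary coarsening of a complete vector $Z$, which successful follow-up reveals. Consider any complete-data estimator $\chi(\hat P)+n^{-1}\sum_i\dot\chi(Z_i;\hat P)$, with $\hat P$ fitted separately and $|\dot\chi|\le M_0$. Taking $w=M_0$ and $Y=\dot\chi/M_0$ reproduces it with mean absolute error at most $4M_0\,\mathbb E\min(1,\sqrt{T_\sigma/B})$. The statements of this section are upper bounds, and they do not count the cost of fitting the nuisance functions.

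## 6. Discussion

For bounded outcomes, ignorability of follow-up can be replaced by randomization of effort. The resulting error depends on the distribution of effort, which concerns an observable feature of the fieldwork. The interval of Theorem 1 adapts to that distribution without a tail assumption.

The results have limits. They are theoretical, and we report no simulations. Optimality is over the worst outcome distribution, so prediction of $Y$ from covariates can give larger gains at a particular distribution. Assumption 2 fails if one approach makes a patient less receptive to another. Theorem 1 still applies to any fixed protocol in that case, but the comparison across protocols does not. Finally, patients who never respond and never refuse leave an error that does not vanish with $B$. Theorem 2 captures this floor up to a constant, but does not give the best rate of approach to it.

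## Appendix A. Upper bounds

### A.1 Proof of Theorem 1

Let $Z_i(\lambda)=\tau_i\wedge(\lambda w_i/U_i)^2$ and $Z=\sum_iZ_i$, so that $\Lambda=\sup\{\lambda:Z(\lambda)\le B\}$. Put $M=\sum_i|w_i|\sqrt{\tau_i}$, and note that $M\le n\sqrt B\,r_n$. We may assume $M>0$.

*The sampling weights.* For a set $F$ of one or two patients, define
$$Z_F=\sum_{i\in F}\tau_i+\sum_{i\notin F}Z_i,\qquad \Lambda_F=\sup\{\lambda:Z_F(\lambda)\le B\}.$$
Then $\Lambda_F$ is positive and independent of $(U_i)_{i\in F}$. The continuous nondecreasing functions $Z$ and $Z_F$ agree for $\lambda\ge\lambda_F:=\max_{i\in F}U_i\sqrt{\tau_i}/|w_i|$. Hence $\Lambda\ge\lambda_F$ if and only if $\Lambda_F\ge\lambda_F$, and on this event $\Lambda=\Lambda_F$. It follows that
$$\prod_{i\in F}\frac{I_i}{p_i(\Lambda)}=\prod_{i\in F}\frac{1\{U_i\le p_i(\Lambda_F)\}}{p_i(\Lambda_F)},$$
which has mean one. The weights $I_i/p_i(\Lambda)$ therefore have mean one and are uncorrelated. Also,
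$$\mathrm{Var}\frac{I_i}{p_i(\Lambda)}=\mathbb E\frac1{p_i(\Lambda_{\{i\}})}-1\le\frac{\sqrt{\tau_i}}{|w_i|}\,\mathbb E\Lambda_{\{i\}}^{-1}. \tag{2}$$

*The final clock value.* We have
$$\mathbb EZ_i(\lambda)=\int_0^{\tau_i}\min(1,\lambda|w_i|/\sqrt t)\,dt\le2\lambda|w_i|\sqrt{\tau_i}.$$
Each of the events $\Lambda<\lambda$ and $\Lambda_{\{i\}}<\lambda$ implies $Z(\lambda)>3B/4$. Since every summand is at most $B/4$, this implies
$$\sum_{j\ne l}Z_jZ_l\ge Z(Z-B/4)>3B^2/8.$$
By independence, the left side has mean at most $4\lambda^2M^2$. Markov's inequality bounds the probability of either event by
$$\tfrac{32}3(\lambda M/B)^2. \tag{3}$$
Since $\int_0^\infty\min(1,a^2/x^2)\,dx=2a$, both $\mathbb E\Lambda^{-1}$ and $\mathbb E\Lambda_{\{i\}}^{-1}$ are at most $7M/B$.

By (2), $\mathrm{Var}\,\hat\theta\le7M^2/(n^2B)\le7r_n^2$. The absolute bias is at most
$$\mathbb E\hat\beta=n^{-1}\sum_i|w_i|1(T_i>B/4)\le2r_n.$$
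This proves (i). The expected half-width in (ii) is at most $2r_n+112r_n/\alpha$.

*Coverage.* Let $v_i^\pm=w_iY_i1(T_i\le B/4)\pm|w_i|1(T_i>B/4)$. Then $|v_i^\pm|\le|w_i|$ and $\sum_iv_i^-\le n\bar\theta\le\sum_iv_i^+$. Define
$$D_\pm(\lambda)=\sum_iv_i^\pm\Big[\frac{1\{U_i\le p_i(\lambda)\}}{p_i(\lambda)}-1\Big].$$
The interval covers $\bar\theta$ whenever $|D_\pm(\Lambda)|\le16\sqrt B/(\alpha\Lambda)$ for both signs.

Each $D_\pm$ is a mean-zero martingale as $\lambda$ decreases, and
$$x^2\,\mathbb ED_\pm(x)^2\le\sum_i\tau_ip_i(x)1\{p_i(x)<1\}.$$
By Doob's inequality, $\mathbb E\sup_{x\le\lambda\le2x}\lambda^2D_\pm(\lambda)^2$ is at most 16 times the right side. Summing over $x=2^{-j}\lambda^*$, $j\ge1$, gives, for any $\lambda^*>0$,
$$\mathbb E\sup_{\lambda\le\lambda^*}\lambda^2D_\pm(\lambda)^2\le32\sum_i\tau_ip_i(\lambda^*). \tag{4}$$

Let $a=1+1/\alpha$. If $\sum_i\tau_i\le aB$, take $\lambda^*=\max_i\sqrt{\tau_i}/|w_i|$, beyond which $D_\pm$ vanishes. Otherwise choose $\lambda^*$ with $\sum_i\tau_ip_i(\lambda^*)=aB$. In this second case, $\Lambda>\lambda^*$ implies $\sum_i\tau_i1\{U_i\le p_i(\lambda^*)\}\le B$. That sum has mean $aB$ and variance at most $aB^2/4$, so
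$$P(\Lambda>\lambda^*)\le\frac{a}{4(a-1)^2}\le\frac\alpha2.$$
In both cases, by (4), the probability that $\lambda|D_\pm(\lambda)|$ exceeds $16\sqrt B/\alpha$ for some sign and some $\lambda\le\lambda^*$ is at most $64a\alpha^2/256\le\alpha/2$. ∎

### A.2 The upper bound in Theorem 3

Fix $\sigma$ with $\mathcal E_\sigma<\infty$. Given the cohort, the mean of $\hat\theta$ is $n^{-1}\sum_iw_iY_i1(T_i\le B/4)$. Its mean squared distance from $\theta$ is at most
$$\frac{\mathbb Ew^2}{n}+\frac4B\Big\{\mathbb E\big[|w|\sqrt T\,1(T>B/4)\big]\Big\}^2=o(1/B).$$
By (2), $B$ times the expected conditional variance is at most $\mathbb E[|w_1|\sqrt{T_1}\,W]$, where $W=B/(n\Lambda_{\{1\}})$.

Condition on patient 1, with $T_1<\infty$, and put $\lambda=B/(nx)$. The event $W>x$ implies
$$B^{-1}\sum_{j\ge2}Z_j(\lambda)>1-\tau_1/B.$$
The summands are independent, and the left side has mean at most $2\mathcal E_\sigma/x$. Since $\mathbb EZ_j(\lambda)^2\le\frac43\lambda\,\mathbb E[|w|\tau^{3/2}]$, its variance is at most $4\mathbb E[|w|\tau^{3/2}]/(3xB)$. This tends to zero by dominated convergence. Thus the conditional probability of $W>x$ tends to zero for $x>2\mathcal E_\sigma$.

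The argument for (3) also bounds that probability by $32\mathcal E_\sigma^2/(3x^2)$. The conditional mean of $W$ is therefore at most $7\mathcal E_\sigma$, and its upper limit is at most $2\mathcal E_\sigma$. Dominated convergence gives $\limsup\mathbb E[|w_1|\sqrt{T_1}W]\le2\mathcal E_\sigma^2$. None of these bounds involves the outcome law. ∎

### A.3 Proof of Proposition 1

The function $\min(1,\sqrt{t/B})$ is a nonnegative mixture of the functions $t\wedge b$. It suffices to prove $\mathbb E(T_{\mathrm{greedy}}\wedge b)\le4\mathbb E(T_\sigma\wedge b)$ given $X$ and $R=0$. Without feedback, $\sigma$ is then a mixture of fixed schedules, so we may take it to be fixed.

Let $q_i$ be the probability of being unresolved before the $i$th greedy attempt, and let $a_i$ be the cost of that attempt. Define its price as $z_i=q_ia_i/(q_i-q_{i+1})$, with $z_i=\infty$ if no further success is possible. By the greedy choice, attempts of total cost $u$ resolve at most $uq_i/z_i$ of this remaining mass. Hence
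$$P(T_\sigma>u)\ge q_i/2\quad\text{for }u<z_i/2. \tag{5}$$

Let $i_0$ be the first index with $z_i>b$. Set $f=z_i$ on $(q_{i+1},q_i]$ for $i<i_0$, and $f=b$ on $(0,q_{i_0}]$. Then
$$\mathbb E(T_{\mathrm{greedy}}\wedge b)\le\sum_{i<i_0}q_ia_i+bq_{i_0}=\int_0^1f(q)\,dq.$$
By (5), halving both coordinates maps the region $\{(q,u):0<u<f(q)\}$ into $\{(q,u):0<q\le P(T_\sigma>u),\ 0<u<b\}$. The latter has area $\mathbb E(T_\sigma\wedge b)$. ∎

### A.4 Proof of Theorem 4

Work conditionally on $R=0$, since respondents contribute zero to all effort terms. Fix a candidate, with effort $T\ge1$. By Theorem 1, it suffices to show that the learned protocol $\hat\sigma$ satisfies
$$\mathbb E\min\big(1,\sqrt{T_{\hat\sigma}/B}\big)\le C\,\mathbb E\min\big(1,\sqrt{T/B}+\Gamma T/B\big). \tag{6}$$
This is trivial if $B<\Gamma$, so assume $J\ge0$.

First let the pilot run without interruption. Let $q_j$ be the population fraction left unresolved after stage $j$, with $q_{-1}=1$. Once some $q_j$ is zero, set all later ones to zero.

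Given the past, Hoeffding's lemma bounds the expected maximum, over candidates, of true minus empirical failure rate by $\sqrt{\log m/(2r)}\le1/4$. The selected candidate's expected failure rate among unresolved patients thus exceeds that of the fixed candidate by at most $1/4$. Therefore
$$\mathbb Eq_j\le P(T>2^j)+\tfrac14\mathbb Eq_{j-1}.$$
Multiply by $2^{pj}$ and sum. Since $2^p/4\le1/2$ and $T\ge1$,
$$\sum_{j=-1}^J2^{pj}\,\mathbb Eq_j\le C\,\mathbb E(T\wedge2^J)^p,\qquad p\in\{1/2,1\}. \tag{7}$$

Let $K_j$ be the cost of stage $j$. The protocol entering this stage costs at most $\sum_{i<j}2^iq_{i-1}$ per patient on average, and it is applied to $rm/q_{j-1}$ patients on average. The trials of the candidates cost at most $rm2^j$. Wald's identity and (7) give
$$\mathbb E[q_{j-1}K_j]\le rm\sum_{i=0}^j2^i\,\mathbb Eq_{i-1}\le Crm\,\mathbb E(T\wedge2^J).$$

Let $\hat q$ be the fraction left unresolved by $\hat\sigma$. If the pilot is interrupted in stage $j$, then $\sum_{i\le j}K_i\ge B/2$, and $\hat q=q_{j-1}\le q_{i-1}$ for all $i\le j$. In all cases, then,
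$$\hat q\le q_J+\frac2B\sum_{j=0}^Jq_{j-1}K_j.$$
As $B/(2\Gamma)<2^J\le B/\Gamma$ and $rm(J+1)\le\Gamma$, we obtain $\mathbb E\hat q\le C\,\mathbb E\min(1,\Gamma T/B)$.

A patient resolved in block $j$ needs effort below $2^{j+1}$. The left side of (6) is thus at most
$$\mathbb E\hat q+\sum_{j=0}^J\sqrt{2^{j+1}/B}\;\mathbb Eq_{j-1},$$
and (7) with $p=1/2$ completes the proof. ∎

## Appendix B. Lower bounds and the number of phases

### B.1 From a design to a protocol

For a protocol that ends in finite time, let $g(v)$ be its probability of obtaining the outcome of a patient of type $v$. Let $\ell(v)$ be the expected effort it actually spends on that patient. Read $\ell/g$ as $\infty$ where $g=0$.

**Lemma B.1.** *If $\mathbb E\ell<\infty$, then for every $N>0$,*
$$\mathbb E\Big[|w|\sqrt{(\ell/g)\wedge N}\Big]\ge\sqrt N\,\mathcal R(N).$$

*Proof.* Let $\sigma$ run independently randomized copies of the protocol on the same patient until one succeeds. Given $V=v$, copy $j$ is started with probability $\{1-g(v)\}^{j-1}$, and its expected cost is then at most $\ell(v)$. Hence $\mathbb E[T_\sigma\mid V]\le\ell/g$. Apply Jensen's inequality to the concave nondecreasing function $\sqrt{t\wedge N}$. ∎

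Now fix a design with budget $B$ and a law $P\in\mathcal P(Q)$. Let $S_i$ indicate that $Y_i$ is known at the end of the study, and set
$$G_P(v)=\sum_iP(S_i=1\mid V_i=v).$$

**Lemma B.2.** *There is a protocol, ending in finite time, with $ng=G_P$ and $n\,\mathbb E\ell\le B$.*

*Proof.* Place the real patient in a uniformly chosen position among $n$, and simulate the other patients from $P$. Run the design, carrying out only the effort directed at the real patient. Stop when that patient's outcome is obtained or the design ends. Until then the design does not use the real outcome, so this is a protocol. Averaging over the position gives both claims. ∎

### B.2 Proof of Theorem 2

For a bounded function $h\ge0$ of the type, let $P_u$ have $Y\in\{-1,1\}$ and
$$\mathbb E_u[Y\mid V]=u\,\mathrm{sgn}(w)h(V).$$
Then $\theta(P_u)=u\,\mathbb E[|w|h]$, and $P_0$ does not depend on $h$.

Give the analyst all types and all randomization, in addition to the obtained outcomes. The choice of which outcome is revealed next depends only on these and on earlier outcomes. The likelihood ratio against $P_0$ is therefore
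$$\prod_{i:S_i=1}\{1+u\,\mathrm{sgn}(w_i)h(V_i)Y_i\}. \tag{8}$$

**Lemma B.3.** *Suppose $0\le h\le1$ and $\mathbb E[G_{P_0}h^2]\le1$. Then every estimator has worst-case mean absolute error at least $\mathbb E[|w|h]/6$. Every interval with uniform coverage $3/4$ has expected length at least $\mathbb E[|w|h]/10$ under $P_0$.*

*Proof.* The indicator $S_i$ does not depend on $Y_i$. By (8), the Kullback–Leibler divergence of the data under $P_0$ from the data under $P_{1/2}$ is at most
$$-\tfrac12\mathbb E\big[G_{P_0}\log(1-h^2/4)\big]\le1/6.$$
By Pinsker's inequality, their total variation distance is below $0.29$.

The two targets differ by $\Delta=\mathbb E[|w|h]/2$. The two mean absolute errors thus sum to at least $0.71\Delta$. Under $P_0$, the interval contains both targets with probability at least $1-\frac14-\frac14-0.29=0.21$. ∎

Given a design, apply Lemma B.2 with $P=P_0$, and take
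$$h=\min\big\{1,\sqrt{\ell/(Bg)}\big\}.$$
Then $\mathbb E[G_{P_0}h^2]\le n\,\mathbb E\ell/B\le1$, and Lemma B.1 gives $\mathbb E[|w|h]\ge\mathcal R(B)$. Lemma B.3 yields both lower bounds involving $\mathcal R(B)$. Taking $h=n^{-1/2}$ yields the remaining one.

For the upper bound, combine Theorem 1(i) with $\mathbb Er_n=\mathcal R_\sigma(B)$ and $\mathbb E(\bar\theta-\theta)^2\le\mathbb Ew^2/n$, and take the infimum over $\sigma$. ∎

### B.3 The lower bound and sharpness in Theorem 3

*Removing the truncation.* Let $\mathcal E_N=\sqrt N\,\mathcal R(N)\le\mathcal E$. We first show that $\mathcal E_N\to\mathcal E$. Choose $\sigma_N$ with $\mathbb E[|w|\sqrt{T_{\sigma_N}\wedge N}]\le\mathcal E_N+1/N$, and fix $\sigma_0$ with $\mathcal E_{\sigma_0}<\infty$. Running $\sigma_N$ up to effort $N$ and then running $\sigma_0$ shows that
$$\mathcal E\le\mathcal E_N+1/N+\mathbb E\big[|w|\sqrt{T_{\sigma_0}}\,1(T_{\sigma_N}>N)\big].$$
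The last term tends to zero, because $\mathbb E[|w|1(T_{\sigma_N}>N)]=O(N^{-1/2})$ and $|w|\sqrt{T_{\sigma_0}}$ is integrable.

*A direction that is difficult for every design.* We may assume $\mathcal E_N>0$. Let $\mathcal G$ consist of the functions $ag$, where $a>0$ and $(g,\ell)$ comes from a protocol that ends in finite time and has $a\,\mathbb E\ell\le1$. Randomizing between protocols shows that $\mathcal G$ is convex. Put
$$\mathcal H=\{h:0\le h\le\mathcal E_N\sqrt N\},\qquad \Phi(h,G)=\mathbb E[2|w|h-Gh^2].$$
For $G=ag\in\mathcal G$, the choice $h=\mathcal E_N\sqrt{(\ell/g)\wedge N}$ satisfies $\mathbb E[Gh^2]\le\mathcal E_N^2$. Lemma B.1 then gives $\Phi(h,G)\ge\mathcal E_N^2$.

The set $\mathcal H$ is convex and weakly compact in $L_2(Q)$. The function $\Phi$ is concave and weakly upper semicontinuous in $h$, and affine in $G$. Under these conditions the minimax theorem of Fan (1953) gives $\max_h\inf_G\Phi=\inf_G\max_h\Phi$. Hence a single $h\in\mathcal H$ satisfies
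$$2\mathbb E[|w|h]-\mathcal I(h)\ge\mathcal E_N^2,\qquad\text{where }\ \mathcal I(h)=\sup_{G\in\mathcal G}\mathbb E[Gh^2].$$
In particular, $\{\mathbb E[|w|h]\}^2/\mathcal I(h)\ge\mathcal E_N^2$.

*The information bound.* Use this $h$ in (8), with $|u|\le u_0<1/\|h\|_\infty$. The score is a martingale sum in the order in which outcomes are revealed. By Lemma B.2, $G_{P_u}/B\in\mathcal G$ for every $u$. The Fisher information of any design is therefore at most
$$\mathbb E\frac{G_{P_u}h^2}{1-u^2h^2}\le\frac{B\,\mathcal I(h)}{1-u_0^2\|h\|_\infty^2}.$$
The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $u$ below by the reciprocal of the sum of average Fisher information and prior information. The squared-cosine prior on $[-u_0,u_0]$ has information $\pi^2/u_0^2$, so
$$\mathfrak M_2(n,B)\ge\frac{\{\mathbb E[|w|h]\}^2}{B\,\mathcal I(h)/(1-u_0^2\|h\|_\infty^2)+\pi^2/u_0^2}. \tag{9}$$
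Letting $B\to\infty$, then $u_0\downarrow0$, and then $N\to\infty$ proves the lower bound.

*Sharpness.* Take $w\equiv1$, $R\equiv0$ and one channel without covariates or feedback. If $T\equiv1$, a simple random sample gives $\limsup B\,\mathfrak M_2\le1=\mathcal E^2$.

Now let $P(T>t)=t^{-\kappa}$ for $t\ge1$, with $1/2<\kappa<1$. Every protocol amounts to a random cap on effort, independent of $T$. Direct integration gives
$$\mathbb E[T1(T\le t)]\le\kappa\,\mathbb E(T\wedge t)\quad\text{for all }t.$$
Thus $h=\sqrt{T\wedge N}$ has $\mathcal I(h)\le\kappa$. Inequality (9) holds for any bounded $h\ge0$, and gives $\liminf B\,\mathfrak M_2\ge\mathcal E^2/\kappa$. Letting $\kappa\downarrow1/2$ shows that 2 cannot be lowered. ∎

### B.4 Proof of Theorem 5

Write $s_j=P(T>t_j)$, $c(t)=\mathbb E(T\wedge t)$ and $A_0=0$.

*Lower bound.* Let $N_j$ be the expected number of patients admitted to phase $j$ under $P_0$. Admission depends on a patient's own threshold only through the event $T>t_{j-1}$. It follows that $N_j/s_{j-1}$ is nonincreasing in $j$, and that
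$$B\ge\sum_{i=1}^k\frac{N_i}{s_{i-1}}\{c(t_i)-c(t_{i-1})\}\ge\frac{N_j}{s_{j-1}}\,c(t_j).$$

Let $\varepsilon$ be the worst-case error, and assume $6\varepsilon<1$, since otherwise the bound holds. Lemma B.3 with $h=1(T>t_k)$ gives $s_k\le6\varepsilon$. With $h=\min(1,N_j^{-1/2})1(T>t_{j-1})$, it gives
$$6\varepsilon\ge s_{j-1}\min(1,N_j^{-1/2}).$$
Put $W=\max(1,36B\varepsilon^2)$. Whenever $s_{j-1}>6\varepsilon$, the last two displays imply $c(t_j)\le W/s_{j-1}$.

If $t_j\ge1$, then $c(t_j)\ge t_js_j=s_j^{-1/\rho}$. If $t_j<1$, then $s_j=1$. In either case,
$$s_j^{-1}\le(W/s_{j-1})^\rho.$$
Iterating up to the first $j$ with $s_j\le6\varepsilon$ gives $(6\varepsilon)^{-1}\le W^{A_k}$. This forces $W>1$, and hence $(6\varepsilon)^{1+2A_k}\ge B^{-A_k}$.

*Attainment.* For each $j$, pursue a separate sample of $m_j$ patients up to $t_j$, and estimate $\mathbb E[Y1(t_{j-1}<T\le t_j)]$ by its sample mean. The sum of these estimates has bias at most $s_k$, variance at most $\sum_js_{j-1}/m_j$, and expected cost $\sum_jm_jc(t_j)$.

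For fixed $k$, take $W=B^{1/(1+2A_k)}$, choose the levels so that $s_j=W^{-A_j}$, and let $m_j=\lfloor B/\{kc(t_j)\}\rfloor$. Then $c(t_j)\asymp W^{1+A_{j-1}}=o(B)$. Both squared bias and variance are $O(W/B)$, which is the stated rate.

Finally, let $\kappa>1/2$, so that $\rho>1$. By the lower bound, error $O(B^{-1/2})$ requires $A_k\gtrsim\log B$, that is, $k\ge\log\log B/\log\rho-O(1)$.

For sufficiency, take $t_j=\exp(\rho^j+j)$ for $j\ge1$, and set $v_j=\{s_{j-1}c(t_j)\}^{1/2}$. Then $v_j^2=O(e^{-(2\kappa-1)j})$, so $v=\sum_{j\ge1}v_j$ is finite. Stop at the first $k$ with $s_k\le B^{-1/2}$, which satisfies $k\le\log\log B/\log\rho+O(1)$. Choose
$$m_j=\Big\lfloor\frac{Bv_j}{v\,c(t_j)}\Big\rfloor.$$
For $j\le k$, the quantity inside the floor equals $Bs_{j-1}/(vv_j)$, which is at least $\sqrt B/v^2$. For large $B$, the expected cost is thus at most $B$, the variance at most $2v^2/B$, and the bias at most $B^{-1/2}$. Both constructions use at most $B$ patients, because $c(t_j)\ge1$. ∎
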